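# A Dichotomy for Tree Edit Distance and Mapping Kernels Under Finitely Many Forbidden Sibling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the order among siblings can be relaxed before comparing two rooted labeled trees becomes intractable. We fix a class $\mathcal C$ of permutations given by finitely many forbidden patterns, and allow a Tai mapping to rearrange the siblings of the common subforest by members of $\mathcal C$. Ordered and unordered trees are the two extreme cases. If $\mathcal C$ has *bounded tree-width*, then we compute the *edit distance*, the *Tai mapping kernel* and five standard variations of this kernel in polynomial time. Otherwise, we show that none of them is computable in polynomial time over unbounded alphabets, unless FPT = W[1]. The edit distance is NP-hard already when each set of siblings must split into two order-preserving subsequences. We also compute the *alignable mapping kernel* for bounded-degree unordered trees in polynomial time, as conjectured by Hirata, Kuboyama and Yoshino.

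## 1 Introduction

Two standard ways of comparing rooted labeled trees are based on *Tai mappings* [19]. The *edit distance* is the minimum cost of a mapping, and a *mapping kernel* [13,18] is a weighted count of mappings. For ordered trees, both are computable in polynomial time [13,19]. For unordered trees, the edit distance is NP-hard even for binary trees [23], and counting common subtrees is #P-complete [12].

Little is known between these extremes. Yoshino and Hirata [21] allowed siblings to be reversed, rotated, or both, and computed the alignment distance for such trees. Hirata, Kuboyama and Yoshino [9] designed polynomial-time recurrences for five restricted mapping kernels on the same trees and on bounded-degree unordered trees. These works treat particular rearrangements one at a time. They leave open which property of the allowed rearrangements is responsible for tractability.

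The sibling conditions in [9] constrain triples or quadruples of mapped siblings, so each of them forbids finitely many *permutation patterns*. For the problem of finding a *given* pattern in a permutation, Ahal and Rabinovich [1] showed that bounded tree-width of the pattern gives a polynomial-time algorithm. Jelínek and Kynčl [10] classified that problem for classes with one forbidden pattern, and Jelínek, Opler and Pekárek [11] proved lower bounds for its counting version. These results do not carry over directly, because the pattern of a mapping is not given. We must optimize or sum over all the allowed patterns.

Hence, in this paper, we treat all finite sets of forbidden patterns at once. For the class $\mathcal C$ defined by such a set, we call a Tai mapping a *$\mathcal C$-mapping* if it permutes every set of siblings of the common subforest by a member of $\mathcal C$. Our main result (Theorem 5) is as follows.

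> Assume FPT ≠ W[1], and let the alphabet be part of the input. Then the edit distance over $\mathcal C$-mappings is computable in polynomial time if and only if $\mathcal C$ has bounded tree-width. The same holds for the Tai mapping kernel and for each of the five kinds of kernel in [9].

On the tractable side, the difficulty is to count every mapping exactly once. We show that a greedy rule gives each mapping a unique decomposition, which dynamic programming can recognize with finitely many states. This covers reversals and rotations, and also much larger classes, such as arbitrarily nested exchanges of adjacent blocks of siblings. The same method proves the conjecture in [9, Sect. 6] on the alignable mapping kernel for bounded-degree unordered trees.

On the intractable side, we know nothing about $\mathcal C$ except that its tree-width is unbounded. The reduction therefore rests on an alternative. Either an entry of a permutation can be inflated to a long monotone sequence within $\mathcal C$, or a forbidden pattern prevents this. In both cases, the entry can carry a number from one tree to the other.

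## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. A *tree* is rooted and labeled, and is given with a left-to-right order among siblings. The alphabet is part of the input, and $l(u)$ is the label of $u$. We write $u\le v$ if $v$ is $u$ or an ancestor of $u$, and $u\sqcup v$ for the least common ancestor. The *degree* of a node is its number of children. The *Euler string* of a tree has an opening and a closing position for every node, in depth-first order. Ancestry corresponds to nesting of these positions.

We regard a permutation $\pi$ as the set of *points* $(i,\pi(i))$, ordered by *position* $i$ and by *value* $\pi(i)$. Every subset of the points determines a permutation, its *pattern*. We say that $\pi$ *contains* these patterns and *avoids* all others. A *class* is a nonempty set of permutations closed under taking patterns. We denote by $\mathrm{Av}(\mathcal B)$ the class avoiding all members of $\mathcal B$, and call it *finitely based* if $\mathcal B$ is finite. A finitely based class is definable in monadic second-order logic (MSO) over the two orders.

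**Definition 1 (Tree-Width [1]).** The graph $G_\pi$ has the points of $\pi$ as vertices. Two points are adjacent if their positions or their values are consecutive. The *tree-width* of a class $\mathcal C$ is the supremum of the tree-widths of $G_\pi$ over $\pi\in\mathcal C$.

For example, the *separable* permutations $\mathrm{Av}(2413,3142)$, which arise from nested exchanges of adjacent blocks, have bounded tree-width. The class $\mathrm{Av}(321)$ of unions of two increasing sequences does not (*cf.* [1,10]).

## 3 Mapping

In this section, we recall Tai mappings and then restrict how they may rearrange siblings.

**Definition 2 (Tai Mapping and Its Variations, *cf.* [9,13,19]).** A set $M\subseteq V(T_1)\times V(T_2)$ is a *(Tai) mapping* if $u_1\le u_2\iff v_1\le v_2$ for all $(u_1,v_1),(u_2,v_2)\in M$. In particular, $M$ is one-to-one. The following conditions range over all pairs $(u_i,v_i)\in M$.

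1. $M$ is *top-down* (Top) if, with every pair other than the pair of roots, it contains the pair of parents.
2. $M$ is *LCA-preserving segmental* (LcaSg) if it is top-down between two complete subtrees.
3. $M$ is *LCA-preserving* (Lca) if $(u_1\sqcup u_2,\,v_1\sqcup v_2)\in M$.
4. $M$ is *accordant* (Acc) if $u_1\sqcup u_2=u_1\sqcup u_3\iff v_1\sqcup v_2=v_1\sqcup v_3$.
5. $M$ is *isolated-subtree* (Ilst) if $u_3<u_1\sqcup u_2\iff v_3<v_1\sqcup v_2$.
6. $M$ is *alignable* (Aln) if $u_1\sqcup u_2<u_1\sqcup u_3\implies v_2\sqcup v_3=v_1\sqcup v_3$.

Let $\mathcal V=\{\mathrm{Top},\mathrm{LcaSg},\mathrm{Lca},\mathrm{Acc},\mathrm{Ilst}\}$. These five families increase in the order listed [9, Proposition 1].

The ancestor order makes a mapping $M$ a forest, the *common subforest*. We add a virtual root $\top$ to it. A *sibling set* of $M$ is the set of children of an element of $M\cup\{\top\}$. An antichain of $M$ is ordered from left to right both in $T_1$ and in $T_2$. Taking these as the orders of positions and values, we obtain its *pattern*.

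**Definition 3 ($\mathcal C$-Mapping).** A mapping is a *$\mathcal C$-mapping* if the pattern of each of its sibling sets belongs to $\mathcal C$. We denote the set of $\mathcal C$-mappings of kind $\mathtt A$ by $\mathcal M^{\mathcal C}_{\mathtt A}(T_1,T_2)$.

Thus we delete and relabel nodes, permute each set of siblings by a member of $\mathcal C$, and then insert nodes. The class $\mathrm{Av}(21)$ gives ordered mappings, and $\mathrm{Av}(\emptyset)$ gives unordered ones. Reversals, rotations, or both give, in the top-down case, the biordered, cyclic-ordered and cyclic-biordered mappings of [9].

It matters that we permute after deleting. If only the children in the input trees were constrained, then allowing the pattern $21$ would already give the NP-hard problem for unordered binary trees [23].

**Definition 4 (Distance and Kernel).** Let a cost function $\gamma$ and a similarity function $\sigma$ on labels be given, with nonnegative rational values. The cost $\gamma(M)$ is the sum of the relabeling costs of the pairs in $M$, the deletion costs of the unmapped nodes of $T_1$ and the insertion costs of those of $T_2$. We define
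$$\tau^{\mathcal C}_{\mathtt A}(T_1,T_2)=\min_{M}\gamma(M),\qquad \mathcal K^{\mathcal C}_{\mathtt A}(T_1,T_2)=\sum_{M}\ \prod_{(u,v)\in M}\sigma(l(u),l(v)),$$
where $M$ ranges over $\mathcal M^{\mathcal C}_{\mathtt A}(T_1,T_2)$. We call $\tau^{\mathcal C}_{\mathrm{Tai}}$ the *edit distance*.

Under the *indel cost*, an insertion or deletion costs 1 and a change of label costs 2. A mapping is *label-preserving* if it pairs only equal labels. We use the words distance and kernel for every $\mathcal C$, although the metric axioms and positive definiteness need further conditions (see Corollary 1).

## 4 Tractability for Classes of Bounded Tree-Width

In this section, we encode a mapping as a partition of two Euler strings and sum over such partitions.

### 4.1 Summation over Block Systems

For $U\subseteq[L]$, let $\iota(U)$ be the number of maximal intervals of $U$. A *block system* on $U$ is a partition of $U$ into *blocks* of size at most 4. It has *width at most $k$* if $\iota(U)\le k$ and it either is a single block or can be divided into two nonempty subsystems of width at most $k$. The sets that occur in such a recursive division, including the blocks, are its *clusters*.

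The first lemma says that a greedy division never gets stuck if we allow three times the width. The idea comes from the approximation of width parameters by Robertson and Seymour [17].

**Lemma 1.** *Let a block system on $[L]$ have width at most $k$, where $k\ge4$. Let $U$ be a union of at least two blocks with $\iota(U)\le3k$. Then $U$ can be partitioned into nonempty unions of blocks $U_1,U_2$ with $\iota(U_1),\iota(U_2)\le3k$.*

*Proof.* Let $A$ be the set of left ends of the maximal intervals of $U$. For every cluster $Z$,
$$\iota(U\cap Z)\le|A\cap Z|+k,\qquad \iota(U\setminus Z)\le|A\setminus Z|+k.$$
Indeed, a new left end is either the left end of an interval of $Z$ or immediately follows such an interval.

If $|A|\le2k$, let $Z$ be any block in $U$. Otherwise, let $Z$ be a minimal cluster with $|A\cap Z|>k$. It is not a block, so it is the union of two smaller clusters. Hence $|A\cap Z|\le2k$ and $1\le|A\setminus Z|<2k$. In both cases, $U\cap Z$ and $U\setminus Z$ are as required. □

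Now let the positions be colored from a fixed finite set. We regard a block system as a logical structure on its positions, with the order, the colors and the relation of being in the same block.

The next lemma uses dynamic programming over logical types, as in [5]. There, one structure of bounded width is given. Here we sum over many structures with different decompositions, so the types must also select the decomposition. For related ideas, see the definable decompositions of [3] and the unambiguous grammar for ordered alignments of [4].

**Lemma 2.** *Fix $k\ge4$ and an MSO sentence $\psi$. Suppose that we are given a coloring of $[L]$ and a family of admissible blocks with weights in a commutative semiring. Let $\mathcal P$ be the set of partitions of $[L]$ into admissible blocks that satisfy $\psi$. If all members of $\mathcal P$ have width at most $k$, then we can compute*
$$\sum_{P\in\mathcal P}\ \prod_{Z\in P}\mathrm{weight}(Z)$$
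*with $L^{O(k)}$ operations.*

*Proof.* Call $U$ *small* if $1\le\iota(U)\le3k$. Let $P$ be a block system on a small set $U$. A *split* of $P$ is an ordered partition $(U_1,U_2)$ of $U$ into two small unions of blocks. The *canonical* split is the one in which $U_1$ has the lexicographically least characteristic vector. Call $P$ *reducible* if it is a single block, or if it has a split and both halves of its canonical split are reducible. By Lemma 1 and induction, all members of $\mathcal P$ are reducible.

Expand the structure $P$ by $3k$ unary predicates, the $j$-th of which marks the $j$-th maximal interval of $U$. Two elements are adjacent in $[L]$ exactly when they are consecutive in $U$ and have the same mark. Hence an MSO formula $\chi(X)$ expresses that $(X,U\setminus X)$ is the canonical split. Let $q$ bound the quantifier ranks of $\psi$ and $\chi$. The *type* of $P$ is the set of MSO sentences of rank at most $q$ that hold in the expanded structure. There are finitely many types.

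For disjoint small sets $U_1,U_2$ with small union, list their maximal intervals from left to right. The *shape* of $(U_1,U_2)$ records which set each interval belongs to and which successive intervals touch. There are finitely many shapes.

Let $P_i$ be a block system on $U_i$. For a fixed shape, the expanded structure $P_1\cup P_2$, with $U_1$ distinguished, is defined without quantifiers in the disjoint union of the expanded structures $P_1$ and $P_2$. The Feferman–Vaught theorem for MSO (see [15]) states that the rank-$q$ type of a disjoint union with distinguished parts is determined by the rank-$q$ types of the parts. Therefore the shape and the types $\theta_1,\theta_2$ of $P_1,P_2$ determine both the type of $P_1\cup P_2$ and whether $(U_1,U_2)$ is its canonical split. This information is a finite table, independent of the input.

Let $S(U,\theta)$ be the total weight of the reducible partitions of $U$ into admissible blocks that have type $\theta$. Let $S_0(U,\theta)$ be the weight of $U$ if $U$ is an admissible block of type $\theta$, and zero otherwise. Then
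$$S(U,\theta)=S_0(U,\theta)+\sum S(U_1,\theta_1)\,S(U_2,\theta_2).$$
The sum ranges over the ordered partitions of $U$ into small sets $U_1,U_2$ and the types $\theta_1,\theta_2$ for which the table reports a canonical split and the type $\theta$. Every reducible partition is counted once, since its canonical split is unique.

There are $O(L^{6k})$ small sets, which we process in order of size. The answer is the sum of $S([L],\theta)$ over the types containing $\psi$. □

### 4.2 Edit Distances and Mapping Kernels

Let $n=|T_1|$, $m=|T_2|$ and $L=2(n+m)$. Concatenate the two Euler strings, and color each position by its tree and by whether it opens or closes a node.

We encode a mapping $M$ by two block systems on $[L]$. In both, the four positions of each pair of $M$ form a block. In $P_1(M)$, all other positions are singletons. In $P_2(M)$, the two positions of each unmapped node form a block.

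**Lemma 3.** *Let $\mathcal C$ have tree-width at most $w$, and let $k=2w+4$.*

1. *If $M$ is an isolated-subtree $\mathcal C$-mapping, then $P_2(M)$ has width at most $k$.*
2. *If $M$ is any $\mathcal C$-mapping, then $P_1(M)$ has width at most $k$.*

*Proof.* We first show that every nonempty $\pi\in\mathcal C$ can be recursively divided in two, down to single points, so that each set obtained has $i$ intervals of positions and $j$ intervals of values with $i+j\le k$.

Take a rooted binary tree decomposition of $G_\pi$ of width at most $w$, in which each point is assigned to its own leaf whose bag contains it. Let $Z$ be the set of points assigned below a node. Every edge leaving $Z$ has an end in the bag of that node. Counting position edges and value edges separately, we get $(2i-2)+(2j-2)\le4(w+1)$, as required.

(1) Let $F_i$ be $T_i$ or a possibly empty sequence of complete subtrees rooted at consecutive siblings of $T_i$. Call $(F_1,F_2)$ *balanced* if $u\in F_1\iff v\in F_2$ for all $(u,v)\in M$. The positions of a balanced pair form a union of blocks and at most two intervals. We show by induction on size that they have width at most $k$, ignoring empty parts.

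*Case (a).* There are at least two trees in total, and the first or last tree of some $F_i$ has no mapped node. Split off this tree. Both parts are balanced.

*Case (b).* Some $F_i$ is a single tree with an unmapped root, or both are single trees with mapped roots. In the latter case, the ancestor condition forces the roots to be mapped to each other. Split off the block of the root. The rest is balanced.

*Case (c).* Neither case applies. Then both $F_i$ are nonempty, and their first and last trees have mapped nodes. If $F_1$ were a single tree, its root would be mapped, so all mapped nodes of $F_2$ would lie in one tree and (b) would apply. By symmetry, each $F_i$ has at least two trees with mapped nodes.

Suppose that $(u_1,v_1),(u_2,v_2)\in M$ lie in one tree of $F_1$ and in different trees of $F_2$. A pair $(u_3,v_3)$ from another tree of $F_1$ satisfies $v_3<v_1\sqcup v_2$ but not $u_3<u_1\sqcup u_2$, which is a contradiction. By symmetry, $M$ matches the trees with mapped nodes bijectively.

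Choose a maximal pair of $M$ from each matched pair of trees. These pairs are siblings in $M$, so the bijection has a pattern $\pi\in\mathcal C$. Cut each $F_i$ just before every tree with a mapped node. Corresponding segments form smaller balanced pairs. We divide according to the recursive division of $\pi$ until we reach these pairs, and then apply induction.

(2) The case $M=\emptyset$ is trivial. Otherwise, erase the unmapped nodes, so that $M$ becomes an isomorphism of unordered forests. The induction above applies, since the bijection in (c) is now automatic.

Attach each erased position to the nearest surviving position on its left, or to the first surviving position if there is none. This preserves the number of intervals of each cluster. Each block grows to a union of four intervals, one around each of its positions. We remove the singletons one at a time from the ends of these intervals. □

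**Theorem 1.** *Let $\mathcal C$ be a finitely based or, more generally, MSO-definable class of tree-width at most $w$, where $w\ge1$. For $\mathtt A\in\mathcal V\cup\{\mathrm{Tai}\}$, we can compute $\tau^{\mathcal C}_{\mathtt A}$ and $\mathcal K^{\mathcal C}_{\mathtt A}$ in polynomial time, using $(n+m)^{O(w)}$ arithmetic operations.*

*Proof.* For Tai mappings, we use $P_1(M)$. The admissible blocks are the singletons and the sets of four positions of a pair in $V(T_1)\times V(T_2)$. The ancestor and left-to-right relations between pairs can be read from the order of their positions. Hence an MSO sentence states that a partition encodes a $\mathcal C$-mapping.

For $\mathtt A\in\mathcal V$, we use $P_2(M)$, with the position pairs of nodes admissible instead of singletons. Now all nodes of both trees are represented, so parents, least common ancestors and the condition $\mathtt A$ are also definable.

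In both cases, the partitions satisfying the sentence correspond bijectively to $\mathcal M^{\mathcal C}_{\mathtt A}(T_1,T_2)$. By Lemma 3, we can apply Lemma 2.

For the kernel, the block of $(u,v)$ has weight $\sigma(l(u),l(v))$ and all other blocks have weight 1. For the distance, we use the $(\min,+)$ semiring. The block of a pair has its relabeling cost, and the cost of an unmapped node is charged to the block containing its opening position. Every intermediate value combines at most $L^L$ partitions of at most $L$ blocks each, so it has polynomial bit length. □

The rules that are closed under composition now have a simple description: all are tractable, with the possible exception of the unordered one, which is covered in Section 5.

**Corollary 1.** *Let $\mathcal C$ be a class, other than that of all permutations, whose members of each length form a group. Then $\mathcal K^{\mathcal C}_{\mathrm{Tai}}$ is computable in polynomial time, and it is positive definite whenever $\sigma$ is.*

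*Proof.* Atkinson and Beals [2] (see [14, Theorem 3.1]) showed that, for all large lengths, these groups follow one of two schemes, possibly extended by the reversal. Either they are the groups of rotations, or they permute a fixed number of initial entries and a fixed number of final entries, separately, and fix the rest. Such classes are first-order definable. After deleting a bounded number of vertices, $G_\pi$ is a subgraph of a cycle. So Theorem 1 applies.

Positive definiteness follows by the argument of [18]. For $j$-tuples $x,y$ of distinct nodes, write $x\approx y$ if $\{(x_i,y_i)\}$ is a $\mathcal C$-mapping. By the group property, this is an equivalence relation, so its indicator is positive definite. The kernel equals $\sum_j\frac1{j!}\sum_{x\approx y}\prod_i\sigma(l(x_i),l(y_i))$. □

Lemma 2 also proves the bounded-degree part of the conjecture in [9, Sect. 6].

**Theorem 2.** *For every fixed $D$, the alignable mapping kernel for unordered trees of degree at most $D$ is computable in polynomial time.*

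*Proof.* Alignability is definable in $P_2(M)$, so it suffices to show that $P_2(M)$ has width at most $\max\{4,2D\}$. We repeat the induction of Lemma 3(1), now allowing $F_i$ to be any set of complete subtrees rooted at siblings. The positions of a balanced pair satisfy the required bound on intervals.

Join a tree of $F_1$ to a tree of $F_2$ if $M$ has a pair between them. If this bipartite graph is disconnected, split off a component.

Suppose that it is connected and has at least two vertices on each side. Then it contains a path with three edges. This gives three pairs such that $u_1,u_2$ lie in one tree and $u_3$ in another, while $v_2,v_3$ lie in one tree and $v_1$ in another. This contradicts alignability.

Hence some $F_i$ is a single tree. If its root is mapped, then by connectivity the other side is a single tree too. In every case, (b) applies. □

## 5 Intractability for Classes of Unbounded Tree-Width

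In Sections 5.1–5.3, $\mathcal C=\mathrm{Av}(\mathcal B)$ is a finitely based class of unbounded tree-width, and $b\ge1$ bounds the lengths of the members of $\mathcal B$.

We reduce from the following *grid problem*. We are given the $r\times r$ grid graph $W$, where $r\ge2$, and a nonempty relation $R_e\subseteq[N]^2$ for each edge $e$. We ask for an assignment of values in $[N]$ to the vertices that satisfies all the relations. This includes Grid Tiling, so it is NP-hard, and W[1]-hard with parameter $r$ [7, Sect. 14.4.1]. Our use of the excluded grid theorem follows the approach of [8].

### 5.1 Constraint Graphs Inside a Class

Let $t=b|E(W)|+1$. Replace every edge of $W$ by $t$ parallel edges. Then replace every vertex by a cycle with one vertex for each incident edge, in the planar cyclic order. We obtain a simple planar cubic graph $W^*$.

Suppose that the positions and the values of a permutation are each partitioned into intervals, called *groups*. The *group graph* has the groups as vertices, and each point is an edge joining its position group to its value group.

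**Lemma 4.** *Some $\pi\in\mathcal C$ has a group graph $H$ that is obtained from $W^*$ by replacing every edge by a path with at least three edges. We can find $\pi$ and $H$ in time depending only on $r$. If $\mathcal C$ contains $\mathrm{Av}(321)$ or $\mathrm{Av}(123)$, this time is polynomial in $r$.*

*Proof.* A *diamond* is the complete graph on $\{s,s',c,c'\}$ without the edge $ss'$. Insert three diamonds in series into each edge of $W^*$, attaching them at $s$ and $s'$. The result $W^{**}$ is planar and cubic.

For a permutation $\rho$, let $\Gamma_\rho$ consist of a path on the positions, a path on the values, and a *rung* from position $i$ to value $\rho(i)$ for each $i$. It has maximum degree at most 3, and contracting the rungs gives $G_\rho$. Graphs that exclude a fixed planar minor have bounded tree-width [16]. Hence, for some $\rho\in\mathcal C$, the graph $\Gamma_\rho$ contains $W^{**}$ as a minor. Since $W^{**}$ is cubic, $\Gamma_\rho$ contains a subdivision of it.

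In each diamond, the subdivision uses all three edges of $\Gamma_\rho$ at the image of $c$, and one of these is a rung. Each edge at $c$ lies on a path from $s$ to $s'$ within the diamond. Keep only one such path through this rung. We obtain a subdivision of $W^*$ with at least three rungs on every subdivided edge.

Let $\pi$ be the pattern of its rungs, and contract all its other edges. The contracted pieces are disjoint subpaths of the two paths, so they define the required groups. Exhaustive search finds $\pi$ and $H$.

For $\mathrm{Av}(321)$, we use a version of the tracks in [10]. For $0\le i<(4h+1)^2$, let $f(i)=i+2h$ if $i$ is even and $f(i)=i-2h$ if $i$ is odd. The pattern $\rho$ of $f$ avoids $321$, and $f(i+4h+1)=f(i)+1$ for even $i$. Writing the indices in rows of length $4h+1$, we see that $G_\rho$ contains a brick wall with $4h+1$ rows. A standard planar grid drawing gives a subdivision of $W^{**}$ in such a wall, with $h$ and the time polynomial in $r$. Undoing the contraction of rungs lifts it to $\Gamma_\rho$. For $\mathrm{Av}(123)$, reverse $\rho$. □

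On each of the $t|E(W)|$ paths of $H$ that join two of the cycles, choose an edge that is neither first nor last. We call these points *links*. Deleting the links leaves one component for each vertex of $W$, consisting of a cycle with pendant paths.

Orient each cycle cyclically and each pendant path toward its cycle. Every non-link point now has a *tail* group and a *head* group. Every group is the tail of exactly one point, its *pivot*. Each of the two groups of a link consists of that link and its own pivot.

Call a link *increasing* if it lies on the same side of the pivot in both of its groups, and *decreasing* otherwise. For a vector $\mu$ of nonnegative integers indexed by the links, we obtain $\pi[\mu]$ by replacing each link $\ell$ by $\mu_\ell$ points. These points are consecutive in position and in value, and monotone in the direction of $\ell$.

**Lemma 5.** *In time polynomial in $|\pi|$, we can find a positive vector $\mu$, choose one* active *link $\ell_e$ among the $t$ links of each $e\in E(W)$, and declare each active link* thick *or* thin*, so that the following hold.*

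1. *If $\mu'$ agrees with $\mu$ outside the thick links, then $\pi[\mu']\in\mathcal C$.*
2. *If $\mu'\ge\mu$ on the inactive links and $\mu'_\ell>\mu_\ell$ for some thin link $\ell$, then $\pi[\mu']\notin\mathcal C$.*

*Proof.* Start from the all-ones vector and increase coordinates greedily. We obtain a maximal $\mu$ with entries in $[b]$ such that $\pi[\mu]\in\mathcal C$.

If $\mu_\ell<b$, then increasing $\mu_\ell$ by one creates a forbidden pattern. Fix one occurrence, and let $Z(\ell)$ be the set of other links whose points it uses. If $\mu_\ell=b$, let $Z(\ell)=\emptyset$. In both cases, $|Z(\ell)|\le b$.

Choose the links $\ell_e$ independently and uniformly. The expected number of ordered pairs $e\ne e'$ with $\ell_{e'}\in Z(\ell_e)$ is at most $b|E(W)|/t<1$. The method of conditional expectations finds a choice with no such pair. Declare $\ell_e$ thick if $\mu_{\ell_e}=b$, and thin otherwise.

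A forbidden pattern uses at most $b$ points from each monotone sequence, which proves (1). The occurrence fixed for a thin link uses no other active link, which proves (2). □

We give each non-link point $p$ a relation $R_p\subseteq[N]^2$ between its tail and its head. It is equality, with one exception for each edge $e=yy'$ of $W$. For the group of $\ell_e$ in the component of $y$, the pivot receives the relation $\{(a',a):(a,a')\in R_e\}$.

An assignment of numbers $x_g\in[N]$ to the groups is *consistent* if it satisfies every $R_p$ and gives equal numbers to the two groups of every active link. Consistent assignments correspond bijectively to solutions of the grid problem.

### 5.2 The Edit Distance and the Tai Mapping Kernel

We build two trees from *items*. Each item belongs to a point and has a *level* in each of the two groups of that point.

- A non-link point $p$ has one item for each $(a,a')\in R_p$, with level $a$ in its tail and level $a'$ in its head.
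- A link $\ell$ has $\mu_\ell$ *padding* items, or $\mu_\ell-1$ if it is thin. They have level 1 in both groups.
- An active link also has $N$ *candidates*. The $a$-th has level $a$ in both groups.

For each group $g$, we build a caterpillar. From top to bottom, its *spine* consists of a node $c_1$, the items of the pivot with level 1, a node $c_2$, the items of the pivot with level 2, and so on up to level $N$. Every item of another point of $g$ is a leaf child of $c_a$, where $a$ is its level in $g$.

The children of $c_a$ are ordered as their points are ordered in $g$, with the next spine node standing for the pivot. The padding items of a link lie farther from the spine than its first candidate, in the same outside-in order in both groups. Thus the items of each link form a monotone pattern in the direction of that link.

The tree $T_1$ consists of a root above the caterpillars of the position groups, in order. The tree $T_2$ is built in the same way from the value groups. Every item occurs once in each tree. The key property is:

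(∗) In a caterpillar, a pivot item of level $a$ and a leaf item of level $a'$ are incomparable if and only if $a'\le a$.

Let $d_g$ be the number of non-link points with head $g$. We define two weights on items.

| Item | $\omega_1$ | $\omega_2$ |
|---|---|---|
| item $(a,a')$ of the pivot of $g$ | $1+a'+d_g(N-a)$ | $N-a$ if $g$ contains an active link, otherwise $0$ |
| padding item | $1$ | $0$ |
| $a$-th candidate of a thin link | $0$ | $2a$ |
| $a$-th candidate of a thick link | $0$ | $2$ |

Let $\Omega$ be one more than the total $\omega_2$-weight of all items, and let $\omega=\Omega\omega_1+\omega_2$. Let $n_0$ be the number of non-link points and $n_1$ the number of padding items. Put
$$\Lambda_1=(N+1)n_0+n_1,\qquad \Lambda=\Omega\Lambda_1+2N|E(W)|.$$

Finally, let $Q$ be one more than the number of items. In both trees, stretch each item $I$ into a path labeled $(I,1),\dots,(I,Q\omega(I))$ from top to bottom. All remaining nodes receive labels that occur nowhere else. The trees have size polynomial in $|\pi|$ and $N$. A mapping *uses* an item if it pairs two equally labeled nodes of that item.

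**Lemma 6.**

1. *If there is a consistent assignment, then there is a label-preserving mapping with $Q\Lambda$ pairs, all of whose subsets are $\mathcal C$-mappings.*
2. *If a $\mathcal C$-mapping uses items of total weight at least $\Lambda$, then there is a consistent assignment.*

*Proof.* (1) Select all padding items and, for each non-link point, the item whose levels agree with the assignment. For an active link whose groups have the number $x$, select candidate $x$ if it is thin, and candidates $1,\dots,x$ if it is thick.

By (∗), the selected items form an antichain in both trees. Its pattern is $\pi[\mu']$ with $\mu'$ as in Lemma 5(1), so it belongs to $\mathcal C$. Since $\sum_gd_g=n_0$, its $\omega_1$-weight is
$$n_0+n_1+\sum_g\bigl(d_gx_g+d_g(N-x_g)\bigr)=\Lambda_1.$$
Each active link and its two pivots have $\omega_2$-weight $2x+2(N-x)=2N$. So the total weight is $\Lambda$.

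Match the paths of the selected items node by node. In any subset of this mapping, every sibling set has a pattern contained in $\pi[\mu']$.

(2) Let $M$ be the mapping, which need not be label-preserving, and let $S$ be the set of items it uses. Represent each item of $S$ by one of its equally labeled pairs in $M$.

*Step 1: $S$ is an antichain.* Since $H$ is simple, items of different points lie in different caterpillars in at least one tree. Items of the same point lie on different pendant paths in a group where that point is not the pivot. So any two items of $S$ are incomparable in one tree, and hence in both.

It follows that $S$ has at most one item of each non-link point, since these items lie on one spine. If the pivot of $g$ has an item in $S$, let $x_g$ be its level in $g$. By (∗), all other items of $S$ in $g$ have level at most $x_g$.

*Step 2: the relations $R_p$ hold.* Since $\omega_2(S)<\Omega$, we have $\omega_1(S)\ge\Lambda_1$. For each non-link item, charge the term $a'$ to its head and the term $d_g(N-a)$ to its tail $g$. If the pivot of $g$ is present, then $g$ receives at most $d_gx_g+d_g(N-x_g)=d_gN$. If it is absent, then $g$ also receives at most $d_gN$.

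Therefore $\omega_1(S)=\Lambda_1$, and all these bounds are tight. So $S$ contains all padding items and one item of every non-link point, and all its non-link items in $g$ have level $x_g$. Thus the numbers $x_g$ satisfy every $R_p$. Moreover, the pattern of $S$ is $\pi[\mu']$, where $\mu'_\ell$ is the number of items of $\ell$ in $S$.

*Step 3: $\pi[\mu']\in\mathcal C$.* Let $z$ be the least element of $M\cup\{\top\}$ above all of $S$. Suppose that a child $(u,v)$ of $z$ is above two items of $S$. It is not above all of $S$, so neither $u$ nor $v$ is a root. Hence $u$ and $v$ lie on the spines of some groups $g$ and $g'$.

The item of $S$ belonging to the pivot of $g$ is comparable with $u$. Since $S$ is an antichain, it lies below $(u,v)$. So the pivot of $g$ joins $g$ and $g'$. By symmetry, so does the pivot of $g'$. This is impossible, because $H$ is simple and a point has only one tail.

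Thus the items of $S$ lie in the subtrees of distinct children of $z$. The pattern of $S$ is therefore contained in that of a sibling set, and belongs to $\mathcal C$.

*Step 4: the active links give equalities.* By Lemma 5(2), $S$ contains at most one candidate of each thin link. Consider an active link with groups $g,g'$. By (∗), its candidates in $S$ have level at most $\min\{x_g,x_{g'}\}$. Whether the link is thin or thick, their total $\omega_2$-weight is thus at most $2\min\{x_g,x_{g'}\}$. Together with the two pivots, it contributes at most
$$2\min\{x_g,x_{g'}\}+(N-x_g)+(N-x_{g'})=2N-|x_g-x_{g'}|.$$
Since $\omega_1(S)=\Lambda_1$, we have $\omega_2(S)\ge2N|E(W)|$. So $x_g=x_{g'}$ for every active link, and the assignment is consistent. □

**Theorem 3.** *Let $\mathcal C$ be a finitely based class of unbounded tree-width. Unless FPT = W[1], neither $\tau^{\mathcal C}_{\mathrm{Tai}}$ under the indel cost nor the number of label-preserving $\mathcal C$-mappings is computable in polynomial time. If $\mathcal C$ contains $\mathrm{Av}(321)$ or $\mathrm{Av}(123)$, both problems are NP-hard.*

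*Proof.* The indel cost of a mapping is $|T_1|+|T_2|$ minus twice its number of equally labeled pairs. By Lemma 6, the distance is at most $|T_1|+|T_2|-2Q\Lambda$ if and only if the grid problem has a solution.

If there is a solution, there are at least $2^{Q\Lambda}$ label-preserving $\mathcal C$-mappings. If there is none, each such mapping uses a set of items of weight at most $\Lambda-1$. There are $2^{Q-1}$ sets of items, so the number of these mappings is at most $2^{Q-1}2^{Q(\Lambda-1)}<2^{Q\Lambda}$.

By Lemmas 4 and 5, the construction takes time $f(r)N^{O(1)}$ for a computable function $f$. If $\mathcal C$ contains $\mathrm{Av}(321)$ or $\mathrm{Av}(123)$, then $f$ is a polynomial. □

The number of label-preserving $\mathcal C$-mappings is $\mathcal K^{\mathcal C}_{\mathrm{Tai}}$ with the Kronecker delta as $\sigma$.

### 5.3 Variations of the Mapping Kernel

The mappings used above need not be isolated-subtree mappings. For the five variations, we use interpolation instead, in the spirit of [6,20].

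**Theorem 4.** *Let $\mathcal C$ be a finitely based class of unbounded tree-width, and let $\mathtt A\in\mathcal V$. Unless FPT = W[1], $\mathcal K^{\mathcal C}_{\mathtt A}$ is not computable in polynomial time, even for trees of height one and a positive definite $\sigma$ given in the input.*

*Proof.* Take $\pi$, $H$ and the relations $R_p$ from Section 5.1. Give each active link the equality relation and each inactive link the relation $[N]^2$.

Let $Y$ be a set of points, and let $s,\lambda$ be positive integers. The tree $T_1$ is a root with leaves $(g,a,j)$ in lexicographic order, where $g$ is a position group, $a\in[N]$ and $j\in[s]$. The tree $T_2$ is defined in the same way from the value groups. All labels are distinct.

The similarity of $(g,a,j)$ and $(g',a',j')$ is $\lambda$ if some point in $Y$ joins $g$ and $g'$ and its relation allows level $a$ at $g$ and $a'$ at $g'$. We say that such a pair *belongs* to that point. All other similarities between the trees are 0, except that of the two roots. Since the trees share no label, we can extend $\sigma$ symmetrically and make it positive definite by large diagonal entries.

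Evaluate the kernel with root similarity 1 and with root similarity 0, and subtract. Every matching of leaves together with the pair of roots is top-down, and hence of kind $\mathtt A$. So the difference is the total weight of the matchings of leaves whose pattern is in $\mathcal C$.

Interpolation in $\lambda$ extracts the number of such matchings with $|\pi|$ pairs, all belonging to points of $Y$. Inclusion–exclusion over $Y$ then gives the number $\Phi(s)$ of those with exactly one pair for each point.

Such a matching is specified by three choices:

1. an allowed pair of levels for every point;
2. for each $(g,a)$, a linear order on the $j_{g,a}$ points that have level $a$ in $g$;
3. for each $(g,a)$, a subset of $[s]$ of size $j_{g,a}$.

The pattern depends only on the first two choices. So $\Phi(s)$ is the sum of $\prod_{g,a}\binom{s}{j_{g,a}}$ over those first two choices that give a member of $\mathcal C$. This is a polynomial in $s$ of degree at most $2|\pi|$, which we recover by interpolation.

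For $j\ge1$, the polynomial $\binom sj$ has no constant term, and its linear coefficient is $(-1)^{j-1}/j$. Hence a term contributes to the coefficient of $s^{|V(H)|}$ exactly when every group uses a single level, that is, when the levels form a consistent assignment. This coefficient is the number of consistent assignments multiplied by
$$\nu\prod_g\frac{(-1)^{|g|-1}}{|g|},$$
where $\nu$ counts the ways to reorder the points within their groups and obtain a member of $\mathcal C$. Since $\pi\in\mathcal C$, we have $\nu\ge1$.

So the coefficient is nonzero if and only if the grid problem has a solution. A polynomial-time algorithm for the kernel would decide this in time $f(r)N^{O(1)}$. □

### 5.4 The Dichotomy

Theorems 1, 3 and 4 give the main result.

**Theorem 5.** *Assume FPT ≠ W[1], and let the alphabet, costs and similarities be part of the input. For every finitely based class $\mathcal C$ and every $\mathtt A\in\mathcal V\cup\{\mathrm{Tai}\}$, the following statements are equivalent.*

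1. *$\mathcal C$ has bounded tree-width.*
2. *The edit distance $\tau^{\mathcal C}_{\mathrm{Tai}}$ is computable in polynomial time.*
3. *The mapping kernel $\mathcal K^{\mathcal C}_{\mathtt A}$ is computable in polynomial time.*

The theorem remains true if we require all antichains of a mapping, rather than only its sibling sets, to have patterns in $\mathcal C$. This stronger condition is definable, so the algorithm still applies. The mappings in Lemma 6(1) satisfy it, and the two conditions coincide in the proof of Theorem 4.

**Corollary 2.** *Assume FPT ≠ W[1], and let $\mathcal C=\mathrm{Av}(\beta)$. The problems in Theorem 5 are solvable in polynomial time if and only if $\beta\in\{1,12,21,132,213,231,312\}$. The edit distance is NP-hard whenever $\beta$ contains $123$ or $321$, in particular whenever $\beta$ has length at least 5.*

*Proof.* The seven classes consist of separable permutations. For every other $\beta$, matching patterns from $\mathrm{Av}(\beta)$ is NP-complete [10, Theorem 1.3], whereas bounded tree-width would make it polynomial [1]. Our assumption implies P ≠ NP, so these classes have unbounded tree-width. The last statement follows from Theorem 3 and the Erdős–Szekeres theorem. □

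## 6 Conclusion

In this paper, we have classified all sibling rules given by finitely many forbidden patterns. Assuming FPT ≠ W[1], the edit distance and six mapping kernels over unbounded alphabets share one boundary of tractability, namely bounded tree-width. We have also shown that the alignable mapping kernel is tractable for bounded-degree unordered trees.

Our lower bounds do not cover the restricted *distances* $\tau^{\mathcal C}_{\mathtt A}$ with $\mathtt A\in\mathcal V$. Their boundary must be different, because bipartite matching makes them tractable for the class of all permutations (*cf.* [9,22]). It is open whether this is the only tractable finitely based class of unbounded tree-width. It also remains to extend Theorem 3 to a fixed alphabet and to relabeling cost 1.
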